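\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{\bf A short proof of the oracle property for variable selection in varying multi-index coefficients models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Varying multi-index coefficients models describe how a mixture of environmental exposures modifies genetic effects. Guan, Zhao and Cui proposed a penalized spline estimator that sorts these effects into varying, constant and zero ones while selecting the exposures, and stated its oracle property. We give a short, self-contained proof. The derivatives of the fitted values lie in polynomially many linear spaces of small dimension, and this reduces the least squares score uniformly to that of a linear model. Consistency, sparsity and asymptotic normality follow by evaluating this one expansion in three directions. We keep the original conditions on the smoothness of the coefficients, the moments, the dependence and the tuning rates. The statement as printed is not correct, so we prove it with amendments to the objective, the limiting covariance and the design conditions. Counterexamples show why each of these needs amending.
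\end{abstract}

\textbf{Keyword}: Oracle property; Varying multi-index coefficients model; Regression spline; Minimax concave penalty

\section{Introduction}
The effect of a gene on a trait may depend on several environmental exposures acting together. Liu et al.\ \cite{Liu} modeled this kind of gene-environment (G$\times$E) interaction through a linear index of the exposures. With many genes and a common index, one obtains the varying multi-index coefficients model (VMICM)
\begin{equation}\label{model}
Y=f(X^T\beta)^TG+\epsilon .
\end{equation}
Here $X\in\R^q$ contains the exposures, $G=(1,G_1,\ldots,G_p)^T$ contains the genetic variables, and $f=(f_0,\ldots,f_p)^T$ is unknown. Gene $k$ interacts with the exposures, has only a main effect, or has no effect, according as $f_k$ is varying, a non-zero constant, or zero.

Penalized regression can make such distinctions during estimation. Fan and Li \cite{FanLi} established the oracle property for the SCAD penalty, and Zhang \cite{Zhang} introduced the minimax concave penalty (MCP). Tang et al.\ \cite{Tang} separated the three kinds of coefficients when the index is observed. Feng and Xue \cite{FX13,FX15} studied variable selection and model detection in (\ref{model}). Guan, Zhao and Cui \cite{GZC} combined the three-way classification with selection of the loadings. Their main result is the oracle property, stated in three parts: a rate of convergence, sparsity and asymptotic normality.

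The difficulty is that a spline of growing dimension is evaluated at an estimated index. In \cite{GZC} each part has its own expansion. Normality is obtained by eliminating the spline coefficients from three coupled estimating equations and treating more than a dozen terms, several by reference to \cite{FX13}. The closest later work that we know, by Han et al.\ \cite{HXX}, treats a model whose linear part is specified in advance. It also works through Schur complements of growing sample matrices. For the single-index model, Kuchibhotla and Patra \cite{KP} analyzed smoothing splines by empirical process methods, with independent data and sub-Gaussian errors.

Our proof rests on one observation. Once we record which knot interval contains each index $X_i^T\beta$, the fitted values and their derivatives lie in a fixed linear space of dimension $O(K)$, where $K$ is the number of knots. There are only polynomially many such records, so a union bound controls the noise in all these spaces. This gives a uniform linear expansion of the score with error $o_p(n^{-1/2})$, from which each theorem follows in a few lines. No Hessian of the loss, inverse of a growing matrix or chaining argument is needed, and linear splines need no separate treatment.

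The ingredients have precedents. Counting the patterns of a piecewise polynomial is familiar from neural network theory \cite{BMM}, projecting noise on many subspaces from model selection \cite{Baraud}, and comparing sample and population norms from spline regression \cite{Huang}. The boundary and sign arguments for penalized minimizers are those of \cite{FanLi}, and the use of the oracle fit as a local minimizer follows \cite{KCO,Zhang}. That the bias is a product of two approximation errors is known from partly linear models \cite{Chen}. Our contribution is to reduce the whole oracle property for (\ref{model}) to one expansion and to give a short proof of that expansion.

Section 2 defines the estimator. Section 3 states the theorems and their differences from \cite{GZC}, and Section 4 is a discussion. The Appendix contains the conditions, proofs and counterexamples.

\section{The variable selection method}
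\subsection{Model setup}
We observe $(Y_i,X_i,G_i)$, $i=1,\ldots,n$, from (\ref{model}), with $p$ and $q$ fixed. The errors are i.i.d.\ with mean $0$ and variance $\sigma^2$, and are independent of the sequence of covariates. The covariates may be serially dependent. The true loading $\beta_0$ is a unit vector with positive first coordinate, and $U=X^T\beta_0$ ranges over a compact interval $\cU$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\cU)$ norm. Loadings are parametrized by $\phi=(\phi_2,\ldots,\phi_q)^T$, $|\phi|<1$, through
\[
\beta(\phi)=\big(\sqrt{1-|\phi|^2},\ \phi^T\big)^T,\qquad J_\phi=\partial\beta/\partial\phi^T,\qquad \beta_0=\beta(\phi_0).
\]

\subsection{Estimation method}
Let $\cS$ be the space of splines of order $h$ on $\cU$ with $K$ simple interior knots. Outside $\cU$, a spline is continued by its end polynomials. Fix a basis $B=(1,\bar B^T)^T$ of $\cS$. The parameter is $\theta=(\phi,g)\in\Theta=\R^{q-1}\times\cS^{p+1}$, where
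\[
g_k=\gamma_{k1}+\bar B^T\gamma_{k*},\qquad m_\theta=g\big(X^T\beta(\phi)\big)^TG .
\]
The penalty is the MCP, $p_\lambda(x)=\int_0^x(\lambda-y/\tau)_+\,dy$, with $\tau>0$ fixed. For $N\subset\{1,\ldots,p\}$ put
\begin{equation}\label{Q}
\begin{split}
Q_N(\theta)={}&\sum_{i=1}^n\{Y_i-m_\theta(X_i,G_i)\}^2+n\sum_{k=1}^p p_{\lambda_{1k}}(|\gamma_{k*}|)\\
&+n\sum_{k\in N}p_{\lambda_{2k}}(|\gamma_{k1}|)+n\sum_{d=2}^q p_{\lambda_{3d}}(|\phi_d|).
\end{split}
\end{equation}
Let $N(\theta)=\{k\ge1:\gamma_{k*}=0\}$. First take a local minimizer $\tilde\theta$ of $Q_\varnothing$, which decides which coefficients vary. Then take a local minimizer $\hat\theta=(\hat\phi,\hat f)$ of $Q_{N(\tilde\theta)}$, and set $\hat\beta=\beta(\hat\phi)$.

\medskip
{\bf Remark 1}: The objective displayed in \cite{GZC} is $Q_{N(\theta)}(\theta)$. If $\lambda_{2k}>0$, it has no local minimizer at which $g_k$ is a non-zero constant, because an arbitrarily small change in $\gamma_{k*}$ removes the positive term $np_{\lambda_{2k}}(|\gamma_{k1}|)$. The set $N$ must therefore be held fixed. Step 2 of the algorithm in \cite{GZC} fixes it at a preliminary fit, and we have done the same.

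\section{Theoretical Properties}
Let $\cV$, $\cC$ and $\cZ$ index the varying, non-zero constant and zero coefficients, with the unpenalized intercept placed in $\cV$. Order the exposures so that exactly the first $s$ loadings are non-zero. Put
\[
\theta_0=(\phi_0,f),\qquad \delta=n^{-r/(2r+1)},
\]
where $r\ge2$ is the number of continuous derivatives of $f$. For $t=(e,w)\in\R^{q-1}\times L^2(\cU)^{p+1}$, let $\|t\|^2=|e|^2+\sum_k\|w_k\|^2$. The first theorem gives the rate of convergence.

\begin{theorem}\label{T1}
Assume (A1)--(A9) of the Appendix, $h\ge r$ and $K\asymp n^{1/(2r+1)}$. With probability tending to one there are local minimizers $\tilde\theta$ and $\hat\theta$ as in Section 2, and they can be chosen with $\|\tilde\theta-\theta_0\|+\|\hat\theta-\theta_0\|=O_p(\delta)$. In particular,\\
\indent(i) $|\hat\beta-\beta_0|=O_p(\delta)$;\\
\indent(ii) $\|\hat f_k-f_k\|=O_p(\delta)$ for $k=0,\ldots,p$.
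\end{theorem}

The rate in \cite{GZC} is written $\delta+a_n$, where $a_n$ is the largest slope of a penalty at a non-zero true parameter. For the MCP, (A5) forces $a_n=0$ for large $n$, so the rates agree. To state sparsity, let $\lambda_{\min}$ and $\lambda_{\max}$ be the least and greatest of the $\lambda_{1k},\lambda_{2k},\lambda_{3d}$.

\begin{theorem}\label{T2}
Assume in addition that $\lambda_{\max}\to0$ and $\lambda_{\min}/\delta\to\infty$. The minimizers in Theorem \ref{T1} can be chosen so that, with probability tending to one,\\
\indent(i) $\hat\beta_d=0$ for $d>s$;\\
\indent(ii) $\hat f_k$ is a non-zero constant for $k\in\cC$;\\
\indent(iii) $\hat f_k=0$ for $k\in\cZ$.\\
If the basis is scaled so that $\|B^T\gamma\|\asymp|\gamma|$, every choice with the rate in Theorem \ref{T1} has these properties.
\end{theorem}

For the limit law, a star on $X$, $\beta$ or $\phi$ deletes the coordinates with $d>s$. Let $J=\partial\beta^*/\partial\phi^{*T}$ at $\phi_0$ and $V=\{f'(U)^TG\}X^*$. Define
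\[
D(u)=\E(G_\cV G_\cV^T\mid U=u),\quad C_1(u)=\E(G_\cC G_\cV^T\mid U=u),\quad C_2(u)=\E(VG_\cV^T\mid U=u),
\]
\[
Z=\begin{pmatrix}G_\cC\\ J^TV\end{pmatrix},\qquad
A=\begin{pmatrix}C_1\\ J^TC_2\end{pmatrix}D^{-1},\qquad
\tilde Z=Z-A(U)G_\cV,\qquad \Omega=\E(\tilde Z\tilde Z^T).
\]
The parametric part of the true submodel is $\vartheta_0=(f_\cC^T,\phi_0^{*T})^T$. Its estimator $\hat\vartheta$ consists of the $\hat\gamma_{k1}$, $k\in\cC$, and $\hat\phi^*$.

\begin{theorem}\label{T3}
Under the assumptions of Theorem \ref{T2}, $\Omega$ is positive definite. For any choice of minimizers with the rate in Theorem \ref{T1} and properties (i)--(iii) of Theorem \ref{T2},
\begin{equation}\label{lin}
\sqrt n(\hat\vartheta-\vartheta_0)=\Omega^{-1}\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\tilde Z_i+o_p(1)\ \xrightarrow{\ d\ }\ N(0,\sigma^2\Omega^{-1}).
\end{equation}
With $\beta^*$ in place of $\phi^*$, the limit is normal with mean zero and covariance
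\[
\Sigma=\sigma^2\begin{pmatrix}I&0\\0&J\end{pmatrix}\Omega^{-1}\begin{pmatrix}I&0\\0&J^T\end{pmatrix}.
\]
\end{theorem}

{\bf Remark 2}: The covariance printed in \cite{GZC} is $\mathrm{diag}(\Sigma_1^{-1},J\Sigma_2^{-1}J^T)$, where $\Sigma_1$ and $\Sigma_2$ are the covariances of $G_\cC-C_1D^{-1}G_\cV$ and $V-C_2D^{-1}G_\cV$. The matrix $\Sigma_2$ is singular, since $\beta_0^{*T}V=Uf_\cV'(U)^TG_\cV$, and should be replaced by $J^T\Sigma_2J$. The formula then agrees with $\Sigma$ when $\sigma=1$ and $\Omega$ is block diagonal. The latter fails in Example 1 of the Appendix. The correct form of the covariance already appears in \cite{HXX}, for the model considered there.

\medskip
{\bf Remark 3}: We add two design conditions to those listed in \cite{GZC}. Condition (A9) says that the quadratic term of the loss is comparable to the squared distance, which the proof of Theorem 1 there uses without stating it. We also require $D$, like $C_1$ and $C_2$, to be Lipschitz, as in \cite{HXX}. Examples 2 and 3 show that the result is false if either condition is deleted. The restriction to local minimizers, the conditions $h\ge r$ and $K\asymp n^{1/(2r+1)}$, and the neighborhood in (A5) record how the statements and hypotheses are used in the proofs of \cite{GZC}.

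\section{Discussion}
Lemma \ref{L3} below shows that, near the truth, the score of the VMICM is that of a linear model up to $o_p(n^{-1/2})$. The radial direction gives the rate. The direction that shrinks the null parameters gives sparsity. The direction corresponding to $\tilde Z$ gives normality.

When $\|B^T\gamma\|\asymp|\gamma|$, the last two arguments need only directions that change $\phi$ alone or $g$ alone: (\ref{descent}) can be applied to one block at a time, and the main terms of (\ref{normal}) are linear in $t$. So they also cover a fixed point of the three-step algorithm of \cite{GZC}, provided each step returns a local minimizer within $O_p(\delta)$ of the truth. We make no claim about global minimizers, convergence of the algorithm, or tuning by BIC.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
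\renewcommand{\thesubsection}{A.\arabic{subsection}}
\subsection{Proofs of Theorems}
We use four textbook results. Throughout, $c$ and $C$ are positive constants.
\begin{itemize}
\item[(F1)] \emph{Jackson's theorem} \cite[Ch.~XII]{deBoor}. If $1\le j\le h$, $F^{(j-1)}$ is Lipschitz on $\cU$, and the knot spacings are $O(1/K)$, then some element of $\cS$ is uniformly within $O(K^{-j})$ of $F$ on $\cU$.
\item[(F2)] \emph{Davydov's inequality} \cite{Davydov}. If the $\sigma$-fields generated by $\xi$ and $\xi'$ have strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(\xi,\xi')|\le C(\alpha\,\E|\xi|^3\,\E|\xi'|^3)^{1/3}$.
\item[(F3)] \emph{Sauer's lemma for half-spaces} \cite{Sauer}. The closed half-spaces through the origin of $\R^d$ cut at most $(m+1)^d$ different subsets from $m$ points.
\item[(F4)] \emph{Convex concentration} \cite[Thm.~6.10]{BLM}. If $\xi\in[-a,a]^n$ has independent coordinates and $F$ is convex and 1-Lipschitz, then $P\{F(\xi)>\E F(\xi)+x\}\le\exp\{-x^2/(8a^2)\}$ for $x>0$.
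\end{itemize}

By (F1), choose $g^0\in\cS^{p+1}$ with $\sup_\cU|g^0-f|\le CK^{-r}$ and $g_k^0=f_k$ for $k\notin\cV$. Put $\theta_n=(\phi_0,g^0)$. Call $\gamma_{k*}$ ($k\in\cV\setminus\{0\}$), $\gamma_{k1}$ ($k\in\cC$) and $\phi_d$ ($d\le s$) the \emph{active blocks}. Call $\gamma_{k*}$ ($k\notin\cV$), $\gamma_{k1}$ ($k\in\cZ$) and $\phi_d$ ($d>s$) the \emph{null blocks}; these vanish at $\theta_n$. The derivative of $m_\theta$ at $\theta_0$ in the direction $t=(e,w)$ is
\[
Tt=\{f'(U)^TG\}\,X^TJ_{\phi_0}e+w(U)^TG .
\]
The regularity conditions follow, with (A1)--(A8) numbered as in \cite{GZC}.
\begin{itemize}
\item[(A1)] $X$ is bounded, and $U$ has a positive Lipschitz density on $\cU$.
\item[(A2)] $f\in C^r(\cU)^{p+1}$ for an integer $r\ge2$.
\item[(A3)] $|G|$ and $\epsilon$ have finite sixth moments.
\item[(A4)] The observations are strictly stationary, with geometrically decaying strong mixing coefficients.
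\item[(A5)] For each active block, the second derivative of its penalty tends to zero, uniformly within a fixed distance of the norm of that block at $\theta_n$.
\item[(A6)] The ratio $p_\lambda'(0+)/\lambda$ is bounded away from zero. For the MCP it equals one.
\item[(A7)] The knot intervals $I_0,\ldots,I_K$ have lengths of exact order $1/K$, uniformly.
\item[(A8)] $D(u)$ is positive definite, and $D$, $C_1$, $C_2$ are Lipschitz on $\cU$.
\item[(A9)] For all $t\in\R^{q-1}\times L^2(\cU)^{p+1}$ and all coefficient vectors $\gamma$,
\[
c\|t\|^2\le\E(Tt)^2\le C\|t\|^2,\qquad cK^{-1}|\gamma|\le\|B^T\gamma\|\le C|\gamma| .
\]
\end{itemize}
The first part of (A9) holds if the eigenvalues of $\E(GG^T\mid U)$ lie between positive constants and the residual of $\{f'(U)^TG\}J_{\phi_0}^TX$, after regression on $G$ given $U$, has non-singular covariance. The second part only restricts the scale of the basis. It admits both $\|B^T\gamma\|\asymp|\gamma|$ and the usual B-splines with the first one replaced by $1$. Condition (A8) is used only for Theorem \ref{T3}.

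We identify a function of the data with its vector of $n$ sample values. Write $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_n$, and put
\[
\ell(\theta)=\tfrac12\|Y-m_\theta\|_n^2,\qquad \cB_M=\{\theta\in\Theta:\|\theta-\theta_n\|\le M\delta\}.
\]
Let $\ell'(\theta;t)$ be the right derivative of $x\mapsto\ell(\theta+xt)$ at $0$. In $\E(Tt'\,Tt)$, the arguments $t'$ and $t$ are held fixed even when they are random. Since $r\ge2$,
\[
\delta\asymp K^{-r}\asymp\sqrt{K/n},\qquad K\delta=O(n^{-1/5}),\qquad K\delta^2=O(n^{-3/5}).
\]
Assign each interior knot to the interval on its right, and let $\eta$ be the least length of a knot interval. Rescaling and the equivalence of norms in finite dimension give, for polynomials $P$ of degree less than $h$,
\begin{equation}\label{inv}
|P(y)|+K^{-1}|P'(y)|\le C\Big(K\int_{I_j}P^2\Big)^{1/2}\qquad\text{if }\mathrm{dist}(y,I_j)\le\eta .
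\end{equation}
Finally, let $\cP\supset\Theta$ consist of the pairs $(e,w)$ in which each $w_k$ is a polynomial of degree less than $h$ on each $I_j$, with jumps allowed.

\begin{lemma}\label{L1}
Let $\Delta(t',t)=\langle Tt',Tt\rangle_n-\E(Tt'\,Tt)$. Uniformly in $t,t'\in\cP$,
\[
\langle\epsilon,Tt\rangle_n=O_p(\delta)\|t\|,\quad \Delta(t',t)=O_p(K\delta)\|t'\|\|t\|,\quad \Delta(\theta_n-\theta_0,t)=O_p(K\delta^2)\|t\| .
\]
\end{lemma}

\noindent\textbf{Proof}: Take an orthonormal basis $t_1,t_2,\ldots$ of $\cP$ made of the $q-1$ coordinate vectors and $O(K)$ functions, each supported on one knot interval. By (A9), $\sum_l\E\langle\epsilon,Tt_l\rangle_n^2=\sigma^2n^{-1}\sum_l\E(Tt_l)^2\le CK/n$. The Cauchy--Schwarz inequality gives the first claim.

Adjoin $t_0=(\theta_n-\theta_0)/\delta$. By (\ref{inv}), $|Tt_l|\le C\sqrt K|G|$ for all $l\ge0$. So (F2), (A3) and (A4) give $\E\Delta(t_l,t_{l'})^2\le CK^2/n$. Because of the supports, only $O(K)$ of these entries can be non-zero. Their matrix therefore has Frobenius norm $O_p(K^{3/2}n^{-1/2})=O_p(K\delta)$, which proves the other two claims.\qed

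\medskip
For $\beta\in\R^q$, let $\cL_\beta\subset\R^n$ be spanned by all $Tt$, $t\in\Theta$, and all vectors
\[
\big(1\{X_i^T\beta\in I_j\}\,P(X_i)\,G_{ik}\big)_{i\le n},\qquad 0\le j\le K,\quad 0\le k\le p,
\]
where $P$ is a polynomial in $q$ variables of degree less than $h$. In these indicators the end intervals are extended to $\pm\infty$. Then $\dim\cL_\beta\le CK$, and $m_\theta\in\cL_{\beta(\phi)}$ for $\theta=(\phi,g)$. Let $\Pi_\beta$ be the orthogonal projection on $\cL_\beta$.

\begin{lemma}\label{L2}
$\sup_\beta|\Pi_\beta\epsilon|=O_p(n^{1/6}\sqrt{\log n})$.
\end{lemma}

\noindent\textbf{Proof}: Condition on the covariates. The space $\cL_\beta$ is determined by which of the $nK$ inequalities $X_i^T\beta\ge y$, with $y$ an interior knot, hold. By (F3), applied to the points $(X_i,-y)$, there are at most $(nK+1)^{q+1}$ different spaces.

Put $\xi_i=\epsilon_i1\{|\epsilon_i|\le n^{1/6}\}$. By (A3), $P(\xi\ne\epsilon)\le nP(\epsilon_1^6>n)\to0$ and $|\E\xi_1|\le Cn^{-5/6}$. Hence $\E|\Pi_\beta\xi|^2\le\sigma^2\dim\cL_\beta+n(\E\xi_1)^2\le CK$. The map $\xi\mapsto|\Pi_\beta\xi|$ is convex and 1-Lipschitz, so (F4) gives
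\[
P\Big\{\sup_\beta|\Pi_\beta\xi|>C\sqrt K+x\Big\}\le(nK+1)^{q+1}\exp\{-x^2/(8n^{1/3})\}.
\]
Take $x$ to be a large multiple of $n^{1/6}\sqrt{\log n}$, and note that $\sqrt K=O(n^{1/10})$.\qed

\begin{lemma}\label{L3}
For each fixed $M$, uniformly in $\theta\in\cB_M$ and $t\in\Theta$,
\begin{equation}\label{score}
\ell'(\theta;t)=\E\{T(\theta-\theta_0)\,Tt\}-\langle\epsilon,Tt\rangle_n+o_p(n^{-1/2})\|t\| .
\end{equation}
\end{lemma}

\noindent\textbf{Proof}: Constants here may depend on $M$. By Lemma \ref{L1} and (A9), we may work on an event of probability tending to one on which $\|Tt\|_n\le C\|t\|$ for all $t\in\cP$. Taking indicator functions for $w$ shows that $\|\,|G|1\{U\in I_j\}\|_n^2\le C/K$ for every $j$. For $w\in\cS^{p+1}$ put $w^\sharp(u)=\sup_{|y-u|<\eta}|w'(y)|$, allowing both one-sided derivatives. If $u\in I_j$, then (\ref{inv}) bounds $w^\sharp(u)^2$ by $CK^3$ times the integral of $|w|^2$ over $I_j$ and its neighbors. Summing over $j$ gives
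\begin{equation}\label{sharp}
\|w^\sharp(U)|G|\,\|_n\le CK\|w\| .
\end{equation}

Let $\theta=(\phi,g)$, $t=(e,w)$ and $U_\theta=X^T\beta(\phi)$. Each $X_i^T\beta(\phi+xe)$ is analytic in $x$, so it stays in one extended knot interval for small $x>0$. Thus $m_{\theta+xt}$ stays in one space $\cL_\beta$. That space also contains its right derivative at $x=0$, which is
\[
\dot m=\{g'(U_\theta)^TG\}\,X^TJ_\phi e+w(U_\theta)^TG ,
\]
with $g'$ a suitable one-sided derivative if $h=2$.

We compare $\dot m$ with $Tt$. First, $|U_\theta-U|+|J_\phi-J_{\phi_0}|\le C\delta<\eta$ for large $n$. Let $P$ be the Taylor polynomial of $f$ at $U$ of degree $r-1$. The spline $g^0-P$ is $O(K^{-r})$ on the knot interval containing $U$ and its neighbors, so $(g^0-P)^\sharp(U)\le CK\delta$. Also $|P'(U_\theta)-f'(U)|\le C\delta$. Hence $|(g^0)'(U_\theta)-f'(U)|\le CK\delta$, and
\[
|\dot m-Tt|\le C|G|\big[\{(g-g^0)^\sharp(U)+K\delta\}|e|+\delta\,w^\sharp(U)\big].
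\]
With (\ref{sharp}), this gives the first of the bounds
\begin{equation}\label{approx}
\|\dot m-Tt\|_n\le CK\delta\|t\|,\qquad \|m_\theta-m_{\theta_0}-T(\theta-\theta_0)\|_n\le CK\delta^2 .
\end{equation}
The second follows by integrating the first along the segment from $\theta_n$ to $\theta$, because $m_{\theta_n}-m_{\theta_0}=T(\theta_n-\theta_0)$.

Now $\ell'(\theta;t)=\langle m_\theta-m_{\theta_0},\dot m\rangle_n-\langle\epsilon,\dot m\rangle_n$. By (\ref{approx}), the bound $\|T(\theta-\theta_0)\|_n\le C\delta$ and Lemma \ref{L1}, the first term is $\E\{T(\theta-\theta_0)\,Tt\}+O_p(K\delta^2)\|t\|$. For the second term, $\dot m-Tt\in\cL_\beta$, so Lemma \ref{L2} gives
\[
|\langle\epsilon,\dot m-Tt\rangle_n|\le n^{-1/2}|\Pi_\beta\epsilon|\,\|\dot m-Tt\|_n=O_p\big(n^{-1/2+1/6-1/5}\sqrt{\log n}\big)\|t\| .
\]
Both errors are $o_p(n^{-1/2})\|t\|$.\qed

\bigskip
\noindent\textbf{Proof of Theorem 1}: The active blocks of $\theta_n$ are bounded away from zero. For $\gamma_{k*}$ this holds because $C|\gamma_{k*}|\ge\|g_k^0-\gamma_{k1}\|$ and $f_k$ is not constant. By (A9), every block varies by $O(K\delta)=o(1)$ over $\cB_M$. Since $|p_\lambda''|=1/\tau$ on $(0,\tau\lambda)$ and $p_\lambda$ is constant beyond $\tau\lambda$, (A5) shows that, for large $n$,
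\begin{equation}\label{flat}
\text{on $\cB_M$, each active block is non-zero and has constant penalty.}
\end{equation}

Fix $N\subset\cC\cup\cZ$. Every block penalized in $Q_N$ is active or null, so the total penalty on $\cB_M$ is least at $\theta_n$. For $\|t\|=M\delta$, integrating (\ref{score}) from $\theta_n$ to $\theta_n+t$ gives
\begin{align*}
\frac{Q_N(\theta_n+t)-Q_N(\theta_n)}{2n}
&\ge\tfrac12\E(Tt)^2+\E\{T(\theta_n-\theta_0)\,Tt\}-\langle\epsilon,Tt\rangle_n-o_p(\delta^2)\\
&\ge M\delta^2\{cM-O_p(1)\}-o_p(\delta^2)
\end{align*}
uniformly in $t$. By (A9) and Lemma \ref{L1}, neither $c$ nor the $O_p(1)$ term depends on $M$. So for large $M$ and then large $n$, with probability as close to one as we wish, the continuous function $Q_N$ attains its minimum over $\cB_M$ at an interior point. Taking the least integer $M$ for which this happens gives a local minimizer within $O_p(\delta)$ of $\theta_n$, and hence of $\theta_0$.

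The case $N=\varnothing$ gives $\tilde\theta$. By (\ref{flat}), $N(\tilde\theta)\subset\cC\cup\cZ$ with probability tending to one. There are finitely many such sets, so we also obtain $\hat\theta$.\qed

\bigskip
\noindent\textbf{Proof of Theorem 2}: Fix $N\subset\cC\cup\cZ$ and consider only the null blocks penalized in $Q_N$. Let $\Theta_N$ be the subspace on which they vanish. Suppose that they all have norm at most $\tau\lambda_{\min}/2$ at some $\theta\in\cB_M$, so that their penalties have slope at least $\lambda_{\min}/2$. Let $t\ne0$ agree with $\theta$ in some of these blocks $b$ and be zero in all other coordinates. By (\ref{score}), Lemma \ref{L1} and (A9), $\ell'(\theta;-t)=O_p(\delta)\|t\|$ and $\|t\|\le C\sum_b|b|$. Hence, with probability tending to one, for all such $\theta$ and $t$,
\begin{equation}\label{descent}
n^{-1}Q_N'(\theta;-t)\le\{O_p(\delta)-\lambda_{\min}/2\}\sum_b|b|<0 .
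\end{equation}
If $\|B^T\gamma\|\asymp|\gamma|$, the null blocks are $O(\delta)=o(\lambda_{\min})$ throughout $\cB_M$. Then (\ref{descent}) shows that every local minimizer in $\cB_M$ belongs to $\Theta_N$.

For a general basis, apply the proof of Theorem \ref{T1} inside $\Theta_N$, which contains $\theta_n$. It gives a local minimizer $\theta^\circ$ of $Q_N$ on $\Theta_N$ within $O_p(\delta)$ of $\theta_0$. For $\theta\in\Theta$ near enough to $\theta^\circ$, let $t$ consist of all its null blocks. Then $\theta-t\in\Theta_N$, and (\ref{descent}) applies along the segment from $\theta$ to $\theta-t$. So $Q_N(\theta)\ge Q_N(\theta-t)\ge Q_N(\theta^\circ)$, and $\theta^\circ$ is a local minimizer on $\Theta$.

In either case, $N=\varnothing$ and (\ref{flat}) give $N(\tilde\theta)=\cC\cup\cZ$. Then $N=\cC\cup\cZ$ gives $\hat\theta\in\Theta^*:=\Theta_{\cC\cup\cZ}$. Together with (\ref{flat}), this is (i)--(iii).\qed

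\bigskip
\noindent\textbf{Proof of Theorem 3}: With probability tending to one, $\hat\theta\in\Theta^*$ and, by (\ref{flat}), the penalty is constant on $\Theta^*$ near $\hat\theta$. So $\ell'(\hat\theta;t)\ge0$ and $\ell'(\hat\theta;-t)\ge0$ for $t\in\Theta^*$, and (\ref{score}) yields
\begin{equation}\label{normal}
\E\{T(\hat\theta-\theta_0)\,Tt\}=\langle\epsilon,Tt\rangle_n+o_p(n^{-1/2})\|t\|,\qquad t\in\Theta^* .
\end{equation}
The $j$th coordinate of $\tilde Z$ equals $Tv_j$, where the direction $v_j$ increases the $j$th coordinate of $\vartheta$ by one and subtracts the $j$th row of $A$ from the varying coefficients. The $v_j$ are linearly independent, so $\Omega$ is positive definite by (A9).

By (A8), $A$ is Lipschitz. So (F1) gives a non-random $t\in\Theta^*$ with $\|t-v_j\|=O(1/K)$. By (A9), replacing this $t$ by $v_j$ changes the left side of (\ref{normal}) by $O_p(\delta/K)$ and the noise term by $O_p(n^{-1/2}/K)$. Both changes are $o_p(n^{-1/2})$. Since
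\[
T(\hat\theta-\theta_0)=Z^T(\hat\vartheta-\vartheta_0)+(\hat f_\cV-f_\cV)(U)^TG_\cV,\qquad \E(\tilde ZG_\cV^T\mid U)=0,
\]
we obtain
\[
\Omega(\hat\vartheta-\vartheta_0)=\frac1n\sum_{i=1}^n\epsilon_i\tilde Z_i+o_p(n^{-1/2}).
\]
As $|\tilde Z|\le C|G|$, (F2), (A3) and (A4) give $n^{-1}\sum_i\tilde Z_i\tilde Z_i^T\to\Omega$ and $n^{-3/2}\sum_i|\tilde Z_i|^3\to0$ in probability. Lyapunov's central limit theorem, applied conditionally on the covariates, proves (\ref{lin}). The delta method gives the statement for $\beta^*$.\qed

\subsection{Counterexamples}
These examples justify Remarks 2 and 3 and are not used in the proofs. The observations are i.i.d. Let $U$ and $W$ be uniform on $[0,1]$ and $[-1,1]$, and let $\xi\in\R^2$, $\zeta$ and $\epsilon$ be standard normal, all independent. Take
\[
\beta_0=(1,1)^T/\sqrt2,\qquad X=U\beta_0+W(-1,1)^T/\sqrt2,\qquad f_0(u)=\exp(u).
\]
Then $J^TX=\sqrt2\,W$.

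\medskip
\noindent\textbf{Example 1} (the covariance). Let $p=1$, $G_1=W+\zeta$ and $f_1=1$. All the design conditions hold, and $\tilde Z=(W+\zeta,\ \sqrt2\,W\exp(U))^T$. Thus $\Omega_{12}=\sqrt2\,\E\exp(U)/3\ne0$, so $\hat f_1$ and $\hat\beta$ are asymptotically correlated.

\medskip
\noindent\textbf{Example 2} (condition (A9)). Let $p=2$ and $G_1=G_2=\zeta$. The choices $(f_1,f_2)=(1,0)$ and $(0,1)$ both satisfy the design conditions other than (A9), and they give the same data. No estimator is consistent for both.

\medskip
\noindent\textbf{Example 3} (regularity of $D$). Let $r=h=2$ and $p=3$. Extend $\omega(x)=x(1-x)$ from $[0,1]$ with period one, and put $\kappa_j=2^{4^j}$,
\[
a(u)=1+\sum_{j\ge1}\kappa_j^{-1/4}\omega(\kappa_ju),\qquad \nu(u)=(\cos u,\sin u)^T,\qquad D_0=I+(a^{-1}-1)\nu\nu^T .
\]
Take $H=(G_1,G_2)^T=D_0(U)^{1/2}\xi$, $G_3=a(U)\nu(U)^TH+\zeta$, $(f_1,f_2)^T=\nu$ and $f_3=1$. Then $C_1=(0,\nu^T)$ and $C_2=u\beta_0(\exp(u),\nu'^T)$ are smooth, and $D=\mathrm{diag}(1,D_0)$ is continuous and positive definite. The first part of (A9) holds because $\E(GG^T\mid U)$ is continuous and positive definite and $W$ is centered and independent of $(U,G)$. Only the Lipschitz condition on $D$ is missing, so Theorems \ref{T1} and \ref{T2} and equation (\ref{normal}) remain valid.

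Let $\kappa=\kappa_j$ and $n=\kappa^5$, use $\kappa$ equal knot intervals, and put $\chi(u)=\omega(\kappa u)\nu(u)$. The errors of linear interpolation of $\nu$ and $a\nu$ at the knots are, uniformly,
\[
\tfrac12\kappa^{-2}\{\chi+o(1)\}\qquad\text{and}\qquad\kappa^{-1/4}\{\chi+o(1)\}.
\]
The first formula uses $\nu''=-\nu$. For the second, the terms of $a$ before the $j$th have total Lipschitz constant $o(\kappa^{3/4})$, the $j$th vanishes at the knots, and the later ones sum to $o(\kappa^{-1/4})$.

Let $Rw$ be the residual of $w$ after projection on $\cS^2$ in the inner product $[w,\tilde w]=\int w^TD_0\tilde w$. On each rescaled knot interval, $\chi$ is a unit vector times the parabola $\omega$, up to $o(1)$. Hence $[R\chi,R\chi]\asymp1$. Apply (\ref{normal}) to the direction $t\in\Theta^*$ with
\[
Tt=G_3-\{a\nu-R(a\nu)\}(U)^TH=\zeta+R(a\nu)(U)^TH .
\]
It gives
\[
\{1+o(1)\}(\hat f_3-1)=[R\nu,R(a\nu)]+O_p(n^{-1/2}),\qquad [R\nu,R(a\nu)]\asymp\kappa^{-9/4}=n^{-9/20}.
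\]
So $\hat f_3$ is not $\sqrt n$-consistent.

\end{document}
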